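\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{url}
\usepackage{cite}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\OPT}{OPT}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Critical accuracy of predictions for Max-Cut with adversarial errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies Max-Cut when the algorithm is given a prediction of an optimal cut. If the prediction errors are independent, any accuracy above $50\%$ is known to improve on the Goemans--Williamson ratio. We determine what happens when the errors are arbitrary. Under the Unique Games Conjecture, there is a critical accuracy $p^\star$, given by a variational formula, above which the ratio can be improved in polynomial time and below which it cannot be improved at all. We prove that $58.3\%<p^\star<62.6\%$. In particular, a predictor can be clearly better than chance and still have no worst-case value.
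\end{abstract}

\section{Introduction}

A learning-augmented algorithm receives, along with its input, the output of a learned predictor, and tries to use it to exceed worst-case guarantees \cite{mv}. Max-Cut has become a test case for this approach, because its worst-case behavior is known exactly. The algorithm of Goemans and Williamson \cite{gw} has ratio $\alpha\approx0.878$. This was shown to be optimal under the Unique Games Conjecture in \cite{kkmo}, and under $\mathrm{P}\neq\mathrm{NP}$ in a recent preprint \cite{openai}. Cohen-Addad et al.\ \cite{cdglp} proved that predicted labels with any fixed advantage over a coin flip are enough to exceed $\alpha$. Such labels even give nearly optimal cuts on graphs of large degree \cite{cdglp,gmm}.

These results, however, average the errors out, and need them to be at least pairwise independent. A trained predictor has no reason to comply, since it tends to make the same mistake on similar vertices. Arbitrary errors have been handled for dense instances \cite{bex} and for selection problems such as vertex cover \cite{aepv}. For Max-Cut on general graphs it was not known, to our knowledge, whether a small advantage remains useful, or how large it has to be.

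Two lines of work provide tools for this question. The first improves hyperplane rounding by perturbing it, when the graph has bounded degree \cite{fkl,hk,buhai} or the semidefinite solution has low dimension \cite{cgl}. The second turns the failure of rounding schemes into hardness results \cite{austrin,raghavendra,bhpz}. To apply the second, one needs an instance on which a prediction is informative and yet no rounding gains anything from it. Constructing such an instance is the main difficulty.

This article makes two contributions:
\begin{itemize}
\item It characterizes the accuracy at which predictions with arbitrary errors begin to improve on $\alpha$, by an algorithm and a matching hardness result.
\item It locates this accuracy between $58.3\%$ and $62.6\%$. The lower bound rests on a new inequality of isoperimetric type.
\end{itemize}

Section \ref{sec:model} sets up the model and the quantities that define the critical accuracy. Section \ref{sec:main} states and interprets the theorems, which are proved in Section \ref{sec:proof}. Section \ref{sec:app} draws consequences for other kinds of predictions.

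\section{Model and Main Objective}
\label{sec:model}

We view a weighted graph on $\{1,\dots,n\}$ as a symmetric probability distribution on pairs $(i,j)$ with $i\neq j$. Its marginal $d_i$ is the normalized degree of $i$. A cut $x\in\{\pm1\}^n$ has value $\val(x)=\P(x_i\neq x_j)$, and $\OPT$ is the largest value of a cut. A \emph{prediction} is a vector $y\in[-1,1]^n$, and its accuracy for a cut $x$ is
\begin{equation}
\acc(y,x)=\sum_{i=1}^n d_i\,\frac{1+y_ix_i}{2}.
\end{equation}
For $\pm1$ labels on a regular graph, this is the fraction of correct labels. The weights $d_i$ are needed in general, since otherwise isolated vertices could inflate the accuracy.

\begin{assumption}[On the prediction]
\label{ass:pred}
There is a maximum cut $x^\star$ such that $\acc(y,x^\star)\geq p$. Nothing is assumed about the location of the errors.
\end{assumption}

The next assumption is used only for hardness. A unique game is a bipartite graph on $U\cup W$, regular on the side $U$, with a permutation $\sigma_{uw}$ of $\{1,\dots,L\}$ on each edge. A labeling $\ell$ satisfies the edge $uw$ if $\ell(u)=\sigma_{uw}(\ell(w))$.

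\begin{assumption}[Unique Games \cite{khot,kr}]
\label{ass:ugc}
We have $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Moreover, for every $\eta>0$ and arbitrarily large constants $L$, it is NP-hard to distinguish games in which a fraction $1-\eta$ of the edges can be satisfied (YES instances) from games in which at most a fraction $\eta$ can be satisfied (NO instances).
\end{assumption}

Recall from \cite{gw} that a random hyperplane separates two unit vectors of inner product $q$ with probability
\begin{equation}
\label{eq:gw}
\frac{\arccos q}{\pi}\geq\alpha\,\frac{1-q}{2}.
\end{equation}
Equality holds only for $q=1$ and $q=\cos\theta$, where $\theta\approx2.3311$ solves $\theta=\tan(\theta/2)$. We set
\begin{equation*}
a=-\cos\theta\approx0.6892,\qquad R=\cos\frac\theta2\approx0.3942,
\end{equation*}
so that $R^2=(1-a)/2$ and $\theta/\pi=\alpha(1+a)/2$.

If the labels are pairwise independent and each is correct with probability $\frac12+\varepsilon$, the algorithm of \cite{cdglp} has ratio $\alpha+\tilde\Omega(\varepsilon^4)$. Our objective is to find the values of $p$ for which Assumption~\ref{ass:pred} alone allows a ratio larger than $\alpha$.

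The answer involves a cut problem on random circles. Let $\mu$ be a probability distribution on $[0,R]$. Draw independently $r\sim\mu$, a uniform angle $\varphi$, and $M,N\sim\mathcal N(0,1)$. For any angle $\psi$, define
\begin{align}
b(\psi)&=r\cos\psi,\label{eq:b}\\
G(\psi)&=\sqrt{1-r^2}\,M\cos\psi+N\sin\psi.\label{eq:G}
\end{align}
Write $(b,G)$ and $(b',G')$ for the values at $\varphi$ and $\varphi+\theta$. Given $(b,b')$, the pair $(G,G')$ is a centered Gaussian vector with covariance matrix
\begin{equation}
\label{eq:cov}
\begin{pmatrix}1-b^2&-a-bb'\\-a-bb'&1-b'^2\end{pmatrix}.
\end{equation}
For a Borel function $t:[-R,R]\to[-\infty,\infty]$, let
\begin{equation}
V_\mu(t)=\P\big(\sgn(G-t(b))\neq\sgn(G'-t(b'))\big),
\end{equation}
with $\sgn(0)=1$. This is the value of a threshold rounding in the sense of \cite{llz}. We say that $\mu$ is \emph{tight} if $V_\mu(t)\leq\theta/\pi$ for every $t$, and we define
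\begin{equation}
\label{eq:pstar}
p^\star=\frac12+\frac1\pi\,\sup_{\mu\text{ tight}}\ \int r\,\mathrm d\mu(r).
\end{equation}

\section{Main Results}
\label{sec:main}

\begin{theorem}
\label{th:main}
The number $p^\star$ is the critical accuracy:
\begin{itemize}
\item[(i)] For every $p>p^\star$, there are $c>0$ and a randomized polynomial-time algorithm whose cut has expected value at least $(\alpha+c)\OPT$ under Assumption \ref{ass:pred}. For any prediction whatsoever, the expected value is at least $\alpha\OPT$.
\item[(ii)] Under Assumption \ref{ass:ugc}, for every $p<p^\star$ and every $c>0$, no randomized polynomial-time algorithm reaches expected value $(\alpha+c)\OPT$ on all inputs that satisfy Assumption \ref{ass:pred}, even if $y\in\{\pm1\}^n$.
\end{itemize}
\end{theorem}

Formula \eqref{eq:pstar} does not by itself exclude $p^\star=\frac12$, which would match the case of independent errors. The second theorem does.

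\begin{theorem}
\label{th:disk}
The distribution with density $2r/R^2$ on $[0,R]$ is tight.
\end{theorem}

Both theorems are proved in Section \ref{sec:proof}.

\begin{remark}
Tightness is not automatic. If $\mu$ is the point mass at $R$, then $\sgn\cos(4\varphi)$ is a function of $b$. It defines a rounding with infinite thresholds, whose value is $(4\theta-2\pi)/\pi\approx0.968$, while $\theta/\pi\approx0.742$. Theorem \ref{th:disk} holds because one function $t$ has to serve all radii at once.
\end{remark}

\begin{corollary}
\label{cor:bounds}
The critical accuracy satisfies
\begin{equation*}
0.5836<\frac12+\frac{2R}{3\pi}\leq p^\star\leq\frac12+\frac R\pi<0.6255.
\end{equation*}
\end{corollary}

\textit{Proof:} The distribution of Theorem \ref{th:disk} has mean $2R/3$, and every distribution on $[0,R]$ has mean at most $R$. \hfill$\square$

\smallskip
The circles in \eqref{eq:b} have a simple meaning. Once the prediction is added to the semidefinite relaxation, each vertex receives a soft label $b_i\in[-1,1]$, and the average of $|b_i|$ is at least $2p-1$. If no perturbation of hyperplane rounding helps, then the soft labels of a random edge must be distributed as $r\cos\varphi$ and $r\cos(\varphi+\theta)$. They must also be the means of two signs whose product has mean $-a$, which forces $r\leq R$. A useless prediction therefore has limited accuracy. Theorem~\ref{th:disk} shows that at least two thirds of the advantage allowed by this argument can really be useless.

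\section{Proof of the main results}
\label{sec:proof}

\subsection{Proof of Theorem \ref{th:disk}}

Fix $t$. Almost surely, the values of $b(\cdot)$ used below and the variable $N$ are nonzero. Define the \emph{slope}
\begin{equation}
\label{eq:slope}
S(\psi)=\frac{G(\psi)}{b(\psi)}=\xi+N\,\frac{\tan\psi}{r},
\end{equation}
where, given $r$, the variable $\xi\sim\mathcal N(0,r^{-2}-1)$ is independent of $(N,\varphi)$. Let
\begin{equation*}
\chi(\psi)=\sgn\Big(S(\psi)-\frac{t(b(\psi))}{b(\psi)}\Big).
\end{equation*}
The rounding almost surely gives the point $\psi$ the label $\sgn(b(\psi))\chi(\psi)$. We say that two points are \emph{inverted} if the one with the larger slope has $\chi=-1$ and the other has $\chi=+1$.

The first lemma expresses $V_\mu(t)$ through inversions. It is a calibration identity, similar to those used for nonlocal perimeters \cite{cabre,pagliari}.

\begin{lemma}
\label{lem:calib}
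Let $\mathcal I$ be the event that $\varphi$ and $\varphi+\theta$ are inverted. Then
\begin{equation*}
V_\mu(t)=\frac\theta\pi+2\,\P(\mathcal I,\,bb'>0)-2\,\P(\mathcal I,\,bb'<0).
\end{equation*}
\end{lemma}

\textit{Proof:} Use primes for the values at $\varphi+\theta$, and let $e=\sgn(bb')$. The indicator that the two labels differ is $\mathbf 1_{e=-1}+e\,\mathbf 1_{\chi\neq\chi'}$. By inspection of the cases,
\begin{equation*}
\mathbf 1_{\chi\neq\chi'}=\tfrac12\sgn(S'-S)(\chi'-\chi)+2\cdot\mathbf 1_{\mathcal I}.
\end{equation*}
By \eqref{eq:slope}, $S'-S=Nr\sin\theta/(bb')$, so $e\sgn(S'-S)=\sgn N$. Given $(r,M,N)$, the variables $\chi$ and $\chi'$ have the same mean, because $\varphi$ is uniform. Hence $\E[\sgn(N)(\chi'-\chi)]=0$. Finally, $\P(e=-1)=\theta/\pi$. \hfill$\square$

\smallskip
The radius is a function of $(b,b')$:
\begin{equation}
\label{eq:radius}
r^2\sin^2\theta=b^2+b'^2+2abb'.
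\end{equation}
For the distribution of Theorem \ref{th:disk}, the pair $(b,b')$ is a linear image of a uniform point of a disk. It is therefore uniform on the filled ellipse $\mathcal E$ defined by $r\leq R$. Let $I(b,b')=\P(\mathcal I\mid b,b')$, which is a symmetric function by \eqref{eq:cov}. By Lemma \ref{lem:calib} and symmetry, it suffices to prove
\begin{equation}
\label{eq:goal}
\int_{\mathcal A}I\leq\int_{\mathcal B}I,
\end{equation}
where
\begin{align*}
\mathcal A&=\{(b,b')\in\mathcal E:\ bb'>0,\ |b'|<|b|\},\\
\mathcal B&=\{(b,b')\in\mathcal E:\ bb'<0,\ |b'|>|b|\}.
\end{align*}
The key step charges each pair of $\mathcal A$ to two pairs of $\mathcal B$.

\begin{lemma}
\label{lem:charge}
Let $(b_1,b_2)\in\mathcal A$ and $b_3=-(b_1+2ab_2)$. Then $(b_2,b_3)$ and $(b_1,b_3)$ belong to $\mathcal B$, and
\begin{equation*}
I(b_1,b_2)\leq I(b_2,b_3)+2a\,I(b_1,b_3).
\end{equation*}
\end{lemma}

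\textit{Proof:} Write $b_k=r\cos\varphi_k$ for $k=1,2$, with $\varphi_2=\varphi_1+\theta$, and let $\varphi_3=\varphi_2+\theta$. Both functions \eqref{eq:b} and \eqref{eq:G} satisfy $f(\varphi_3)=-f(\varphi_1)-2af(\varphi_2)$. Thus $b(\varphi_3)=b_3$, the pair $(b_2,b_3)$ has radius $r$ and belongs to $\mathcal B$, and the three slopes satisfy
\begin{equation*}
S_3=\frac{b_1S_1+2ab_2S_2}{b_1+2ab_2}.
\end{equation*}
As $b_1b_2>0$, the slope $S_3$ lies strictly between $S_1$ and $S_2$. If the points $1,2$ are inverted, then $2,3$ or $1,3$ are inverted, whatever the value of $\chi(\varphi_3)$. Therefore
\begin{equation*}
I(b_1,b_2)\leq I(b_2,b_3)+J,
\end{equation*}
where $J$ is the probability that $1,3$ are inverted. These two points are at angle $2\theta$. We compare them with two points at angle $\theta$ that have the same values $(b_1,b_3)$, on a circle of another radius $\tilde r$.

\emph{Comparing the radii.} Let $u=b_2/b_1\in(0,1)$. By \eqref{eq:radius},
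\begin{align*}
r^2\sin^2\theta&=b_1^2\,(1+2au+u^2),\\
\tilde r^2\sin^2\theta&=b_1^2\,\big(2(1-a)(1+2au)+4a^2u^2\big).
\end{align*}
The first line minus the second equals
\begin{equation*}
b_1^2\,(2a-1)(1-u)\big(1+(2a+1)u\big)\geq0.
\end{equation*}
Since also $4a^2\geq2(1-a)$, we obtain
\begin{equation}
\label{eq:radii}
2(1-a)\,r^2\leq\tilde r^2\leq r^2.
\end{equation}
In particular, $(b_1,b_3)\in\mathcal B$.

\emph{Comparing the slopes.} By \eqref{eq:slope}, for $k\in\{1,3\}$, the slopes that define $J$ are $\xi+Nh_k$, and those that define $I(b_1,b_3)$ are $\tilde\xi+N\tilde h_k$. Here $\tilde\xi\sim\mathcal N(0,\tilde r^{-2}-1)$ and
\begin{equation*}
h_k^2=b_k^{-2}-r^{-2},\qquad\tilde h_k^2=b_k^{-2}-\tilde r^{-2}.
\end{equation*}
We have $|\tilde h_k|\leq|h_k|$ by \eqref{eq:radii}, and $|\tilde h_3|<|\tilde h_1|$ because $|b_3|>|b_1|$.

Moreover $h_1h_3<0$. Indeed $\cos\varphi_1\cos\varphi_3<0$, while
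\begin{equation*}
\sin\varphi_1\sin\varphi_3=a^2-\frac{b_2^2}{r^2}\geq a^2-\frac{1-a}{2}>0,
\end{equation*}
where we used $r^2(1-a^2)\geq(2+2a)b_2^2$, a consequence of \eqref{eq:radius}.

The sign of $N$ can be changed in either model, so we may assume $h_1>0$ and $\tilde h_1>0$. Then
\begin{equation*}
h_3\leq\tilde h_3<\tilde h_1\leq h_1.
\end{equation*}
Fix the values of $\xi$ and $N$, and replace $(h_1,h_3)$ by $(\tilde h_1,\tilde h_3)$. The order of the two slopes is kept, the larger one does not increase, and the smaller one does not decrease. The thresholds $t(b_k)/b_k$ are unchanged. An inverted pair therefore remains inverted.

\emph{Comparing the densities.} It remains to replace $\xi$ by $\tilde\xi$, whose variance is at least as large. The density of $\xi$ is at most $K$ times that of $\tilde\xi$, where $K$ is the ratio of the standard deviations. By \eqref{eq:radii} and $r^2\leq(1-a)/2$,
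\begin{equation*}
K^2=\frac{\tilde r^{-2}-1}{r^{-2}-1}\leq\frac{\frac1{2(1-a)}-r^2}{1-r^2}\leq\frac{a(2-a)}{1-a^2}.
\end{equation*}
The last quantity is less than $1.73$, while $4a^2>1.89$. Hence $J\leq K\,I(b_1,b_3)\leq2a\,I(b_1,b_3)$. \hfill$\square$

\smallskip
We now integrate Lemma \ref{lem:charge} over $\mathcal A$. The linear map $(b_1,b_2)\mapsto(b_2,b_3)$ preserves area, and sends $\mathcal A$ into the part of $\mathcal B$ where $|b'|>(1+2a)|b|$. The linear map $(b_1,b_2)\mapsto(b_1,b_3)$ multiplies area by $2a$, which absorbs the factor $2a$ of the lemma. It sends $\mathcal A$ into the part of $\mathcal B$ where $|b'|<(1+2a)|b|$. The two images are disjoint, so \eqref{eq:goal} holds and Theorem \ref{th:disk} is proved.

\subsection{Proof of Theorem \ref{th:main}(i)}

Let $\Omega$ be the compact set of triples $(b_1,b_2,q)$ such that
\begin{equation}
\label{eq:triangle}
|b_1+b_2|\leq1+q,\qquad|b_1-b_2|\leq1-q.
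\end{equation}
These are exactly the triples $(\E z,\E z',\E zz')$ for random signs $z,z'$.

The algorithm solves a semidefinite program over unit vectors $v_0,v_1,\dots,v_n$. With $b_i=\langle v_0,v_i\rangle$ and $q_{ij}=\langle v_i,v_j\rangle$, it maximizes $\E[(1-q_{ij})/2]$ subject to $(b_i,b_j,q_{ij})\in\Omega$ for all $i,j$, and to
\begin{equation*}
\sum_i d_i\,y_i\,b_i\geq2p-1.
\end{equation*}
Under Assumption \ref{ass:pred}, the choice $v_i=x_i^\star v_0$ is feasible, so the optimum is at least $\OPT$. Let $\Lambda$ be the set of distributions on $\Omega$ that are symmetric in $(b_1,b_2)$ and satisfy $\E|b_1|\geq2p-1$. It is weakly compact, and it contains the distribution of $(b_i,b_j,q_{ij})$ on a random edge.

A \emph{scheme} consists of a polynomial $F$ and a pair $(\beta,\gamma)\neq(0,0)$. It outputs $x_i=\sgn X_i$, with
\begin{equation*}
X_i=F\big(b_i,\langle g,v_0\rangle,\langle g,v_i\rangle\big)+\beta\langle g',v_i\rangle+\gamma N_i.
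\end{equation*}
Here $g,g'$ are standard Gaussian vectors and the $N_i$ are standard Gaussian variables, all independent. The probability that an edge is cut depends only on its triple. This dependence is continuous, because the law of $(X_i,X_j)$ is weakly continuous in the triple and its marginals have no atom. The \emph{gain} of a scheme at $\lambda\in\Lambda$ is its average cut probability under $\lambda$, minus $\alpha\,\E_\lambda[(1-q)/2]$. It is a continuous function of $\lambda$.

\begin{lemma}
\label{lem:gain}
If $p>p^\star$, every $\lambda\in\Lambda$ admits a scheme with positive gain.
\end{lemma}

\textit{Proof:} Suppose that no scheme has positive gain at $\lambda$.

\emph{Step 1: $q=-a$ almost surely.} The scheme $F=0$, $\beta=1$ cuts an edge with probability $\frac1\pi\arccos\frac{q}{1+\gamma^2}$. For $\gamma=0$, inequality \eqref{eq:gw} gives $q\in\{-a,1\}$ almost surely. A small $\gamma>0$ increases the cut probability by order $\gamma$ when $q=1$, and decreases it by $O(\gamma^2)$ when $q=-a$. Thus $q=1$ has probability zero.

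\emph{Step 2: the soft labels lie on circles.} We perturb hyperplane rounding to first order, an idea also used for bounded degrees in \cite{buhai}. Let $H_k(w;v)$ be the Hermite polynomials, defined by
\begin{equation*}
e^{sw-s^2v/2}=\sum_{k\geq0}H_k(w;v)\frac{s^k}{k!}.
\end{equation*}
Put $A_i=\langle g,v_i\rangle$ and $W_i=\langle g,v_0\rangle-b_iA_i$, which has variance $1-b_i^2$. For an integer $m\geq0$, an odd $k$ and $\varepsilon\in\R$, consider the scheme
\begin{equation*}
X_i=A_i+\varepsilon\,b_i^mH_k(W_i;1-b_i^2)+\langle g',v_i\rangle.
\end{equation*}
At $\varepsilon=0$ this is hyperplane rounding and its gain is zero. The gain is thus maximal at $\varepsilon=0$.

Let $\Psi(s_1,s_2)$ be the probability that $s_1+Z_1$ and $s_2+Z_2$ have different signs, for standard Gaussians $Z_1,Z_2$ of correlation $-a$. With $\Phi$ the standard Gaussian distribution function,
\begin{equation*}
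\partial_1\Psi(s_1,s_2)=-\Phi'(s_1)\Big(2\Phi\Big(\frac{s_2+as_1}{\sin\theta}\Big)-1\Big).
\end{equation*}
The derivatives of $\Psi$ are bounded, so we may differentiate the gain under the expectation. Set
\begin{equation*}
D=\frac{A_2+aA_1}{\sin\theta},\qquad\zeta=\frac{b_2+ab_1}{\sin\theta}.
\end{equation*}
For a fixed triple, $D$ is standard Gaussian, $(D,W_1)$ is independent of $A_1$, and $\E[DW_1]=\zeta$. The generating function gives
\begin{equation*}
\E\big[H_k(W_1;1-b_1^2)\mid D\big]=\zeta^kH_k(D;1).
\end{equation*}
By the symmetry of $\lambda$, the derivative of the gain at zero is therefore
\begin{equation*}
-2\,\E[\Phi'(A_1)]\;\E\big[(2\Phi(D)-1)H_k(D;1)\big]\;\E_\lambda[b_1^m\zeta^k].
\end{equation*}
By Gaussian integration by parts, the middle expectation is $2\E[\Phi^{(k)}(D)]$. This is twice the derivative of order $k-1$ of the $\mathcal N(0,2)$ density at zero, which is nonzero for odd $k$. Hence $\E_\lambda[b_1^m\zeta^k]=0$ for all $m$ and all odd $k$. As the variables are bounded, $(b_1,\zeta)$ and $(b_1,-\zeta)$ have the same law.

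Consider the point $Q=(b_1,\zeta)$ of the plane. The numbers $b_1$ and $b_2$ are its inner products with $(1,0)$ and $(\cos\theta,\sin\theta)$. We have shown that the law of $Q$ is invariant under reflection in the first of these directions. By the symmetry of $\lambda$, it is also invariant under reflection in their bisector. It is thus invariant under rotation by $\theta$.

The ratio $\theta/\pi$ is irrational. Otherwise $\tan(\theta/2)$ would be algebraic and $\theta$ transcendental, although they are equal. The law of $Q$ is consequently invariant under all rotations. This means that
\begin{equation*}
(b_1,b_2)=\big(r\cos\varphi,\ r\cos(\varphi+\theta)\big),
\end{equation*}
with $\varphi$ uniform and independent of $r$. The maximum of $|b_1+b_2|$ over $\varphi$ is $2rR$, and \eqref{eq:triangle} bounds it by $1-a=2R^2$. So the law $\mu$ of $r$ is supported on $[0,R]$.

\emph{Step 3: a threshold rounding gains.} We have $\frac2\pi\E r=\E|b_1|>2p^\star-1$, so $\mu$ is not tight. Take $t$ with $V_\mu(t)>\theta/\pi$. Since $G$ has a density given $b$, the functional $V_\mu$ is continuous under convergence in probability of $t(b)$ in $[-\infty,\infty]$. By truncation and the theorems of Lusin and Weierstrass, we may assume that $t$ is a polynomial. Consider the scheme
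\begin{equation*}
X_i=\langle g,v_i-b_iv_0\rangle-t(b_i)+\gamma N_i.
\end{equation*}
On an edge, the two variables $\langle g,v_i-b_iv_0\rangle$ have covariance \eqref{eq:cov}. As $\gamma\to0$, the gain tends to $V_\mu(t)-\theta/\pi>0$, a contradiction. \hfill$\square$

\smallskip
By Lemma \ref{lem:gain} and compactness, there are $c>0$ and finitely many schemes, depending only on $p$, such that at each $\lambda\in\Lambda$ one of them has gain at least $c$. The algorithm runs all of them when the program is feasible. It also runs the algorithm of \cite{gw}, and returns the best cut found. Under Assumption \ref{ass:pred}, the expected value is at least $\alpha\OPT+c\geq(\alpha+c)\OPT$. As usual, we have ignored the arbitrarily small numerical error made in solving the programs and in sampling.

\subsection{Proof of Theorem \ref{th:main}(ii)}

The reduction uses the biased long codes of Austrin \cite{austrin}, without folding, as in \cite{bhpz}. The additional observation is that the biases are public, so that they supply a prediction at no cost.

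For a function $F$ on a product probability space, the influence of coordinate $k$ is $\E[\mathrm{Var}_{z_k}F]$. We use the following case of \cite[Theorem 1.14]{mossel}.

\begin{lemma}[Mossel]
\label{lem:mossel}
Fix a distribution on $\{\pm1\}^2$ with full support and correlation coefficient $\rho\leq0$. For each $\delta>0$ there is $\tau>0$ with the following property. Let $(z_k,z'_k)_{k\leq L}$ be independent samples, for any $L$, and let $F,F':\{\pm1\}^L\to[0,1]$ have all influences at most $\tau$. Then
\begin{equation*}
\E[F(z)F'(z')]\geq\P(Z>s,\ Z'>s')-\delta.
\end{equation*}
Here $Z,Z'$ are standard Gaussians of correlation $\rho$, and $s,s'$ are defined by $\P(Z>s)=\E F(z)$ and $\P(Z'>s')=\E F'(z')$.
\end{lemma}

Fix $p<p^\star$ and $c>0$. Choose a tight $\mu$ with $p_\mu=\frac12+\frac1\pi\E r>p$. Let $\delta>0$ be small. All constants in $O(\cdot)$ are absolute.

\emph{Discretization.} Draw $(b,b')$ as in Section \ref{sec:model}. Since $r\leq\cos(\theta/2)\leq\sin(\theta/2)$, the triple $(b,b',-a)$ satisfies \eqref{eq:triangle}. Let $\hat b$ be the multiple of $\delta/10$ nearest to $(1-\delta)b$. It takes values in a finite set $B$. The triple $(\hat b,\hat b',-a)$ satisfies \eqref{eq:triangle} strictly, so it defines a distribution on $\{\pm1\}^2$ with full support.

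The correlation coefficient of this distribution is negative, and is within $O(\delta)$ of that of \eqref{eq:cov}. The latter stays away from $-1$, because \eqref{eq:cov} has determinant $(1-r^2)\sin^2\theta$. In this range, the probabilities $\P(Z>s,Z'>s')$ are Lipschitz in the correlation, uniformly in $s,s'$. Tightness of $\mu$, applied to $t(b)=\sqrt{1-b^2}\,s(\hat b)$, thus gives
\begin{equation}
\label{eq:discrete}
\P\big(\sgn(Z-s(\hat b))\neq\sgn(Z'-s(\hat b'))\big)\leq\frac\theta\pi+O(\delta)
\end{equation}
for all $s:B\to[-\infty,\infty]$, where $Z,Z'$ have the correlation coefficient associated with $(\hat b,\hat b',-a)$.

\emph{The graph.} Take $\tau$ from Lemma \ref{lem:mossel}, valid for these finitely many distributions. Take a unique game with $\eta<\min(\delta,\delta^2\tau^2/(4|B|))$. The graph $\mathcal G$ has vertex set $W\times B\times\{\pm1\}^L$, and an edge is drawn as follows.
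\begin{itemize}
\item Draw $u\in U$ uniformly, two independent random neighbors $w,w'$ of $u$, and a pair $(\hat b,\hat b')$.
\item Draw $L$ independent pairs of signs $(z_k,z'_k)$ with moments $(\hat b,\hat b',-a)$.
\item Resample each of the $2L$ signs from its own marginal, independently with probability $\delta$.
\item Join $(w,\hat b,z\circ\sigma_{uw})$ and $(w',\hat b',z'\circ\sigma_{uw'})$, where $(z\circ\sigma)_k=z_{\sigma(k)}$.
\end{itemize}
The prediction is $y(w,\hat b,z)=\sgn\hat b$. A loop is drawn with probability at most $(1-\delta/4)^L$, which is at most $\delta$ for large $L$. We delete the loops, which changes all values and accuracies by $O(\delta)$.

\emph{YES instances.} Let $\ell$ satisfy a fraction $1-\eta$ of the game, and let $x^\circ(w,\hat b,z)=z_{\ell(w)}$. With probability $1-O(\delta)$, the ends of an edge receive the signs $z_{\ell(u)}$ and $z'_{\ell(u)}$ as they were before resampling. Also, the label of a random endpoint has mean $\hat b$ given $\hat b$, and $\E|b|=2p_\mu-1$. Therefore
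\begin{align}
\val(x^\circ)&\geq\frac{1+a}2-O(\delta),\label{eq:yes1}\\
\acc(y,x^\circ)&\geq p_\mu-O(\delta).\label{eq:yes2}
\end{align}

\emph{NO instances.} Fix any cut $x$. Let $f_{w,\hat b}(z)$ be the probability that $x(w,\hat b,\cdot)$ equals $1$ at a resampled copy of $z$, and let
\begin{equation*}
F_{u,\hat b}(z)=\E_w\big[f_{w,\hat b}(z\circ\sigma_{uw})\big].
\end{equation*}
Influences are taken under the product measure with mean $\hat b$. Those of $f_{w,\hat b}$ sum to at most $\max_j j(1-\delta)^{2j}\leq1/\delta$.

Call $u$ \emph{bad} if some $F_{u,\hat b}$ has a coordinate $k$ of influence larger than $\tau$, and in that case label $u$ with $k$. Influence is convex, so for a fraction at least $\tau/2$ of the neighbors $w$, the coordinate $\sigma_{uw}^{-1}(k)$ has influence at least $\tau/2$ on $f_{w,\hat b}$. Each $w$ has at most $2|B|/(\delta\tau)$ coordinates whose influence is at least $\tau/2$ for some $\hat b$, and we label it with one of them at random. If a fraction $\delta$ of $U$ were bad, this labeling would satisfy on average a fraction at least $\delta^2\tau^2/(4|B|)>\eta$ of the game. So the fraction of bad vertices is less than $\delta$.

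Given $(u,\hat b,\hat b')$, write $F=F_{u,\hat b}(z)$ and $F'=F_{u,\hat b'}(z')$, with $z,z'$ taken before resampling. The edge is cut with probability $\E[F+F'-2FF']$. If $u$ is not bad, Lemma \ref{lem:mossel} bounds the average of this quantity over $(\hat b,\hat b')$ by $2\delta$ plus the left side of \eqref{eq:discrete}, where $s(\hat b)$ is defined by $\P(Z>s(\hat b))=\E F_{u,\hat b}$. Hence, for an absolute constant $C$,
\begin{equation}
\label{eq:no}
\OPT(\mathcal G)\leq\frac\theta\pi+C\delta.
\end{equation}

\emph{Accuracy for a maximum cut.} Assumption \ref{ass:pred} refers to a maximum cut, which $x^\circ$ need not be. We first compute the value of the Goemans--Williamson relaxation of $\mathcal G$. On a NO instance it is at most $\frac{1+a}2+C\delta/\alpha$, by \eqref{eq:gw} and \eqref{eq:no}. If it exceeds $\frac{1+a}2+2C\delta$, we answer YES. Otherwise, on a YES instance, \eqref{eq:yes1} gives
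\begin{equation}
\label{eq:nearopt}
\OPT(\mathcal G)\leq\val(x^\circ)+O(\delta).
\end{equation}

We then add two vertices $o_{+1},o_{-1}$, with predictions $+1$ and $-1$, joined by an edge of weight $\sqrt\delta$. We also join each vertex $i$ to $o_{-y_i}$ with weight $\sqrt\delta\,d_i$. Call this graph $\mathcal G'$. Before normalization, a cut with $x(o_{\pm1})=\pm1$ has weight
\begin{equation*}
\val(x)+\sqrt\delta\,\big(1+\acc(y,x)\big),
\end{equation*}
where $\val$ and $\acc$ refer to $\mathcal G$. A cut that does not separate the new vertices has weight at most $\OPT(\mathcal G)+\sqrt\delta$.

Compare these weights with that of $x^\circ$, using \eqref{eq:yes2} and \eqref{eq:nearopt}. On a YES instance and for small $\delta$, every maximum cut of $\mathcal G'$ separates the new vertices. After a global change of sign, its accuracy in $\mathcal G$ is at least $p_\mu-O(\sqrt\delta)$. The normalized degrees of $\mathcal G$ and $\mathcal G'$ differ by $O(\sqrt\delta)$ in total variation, so $(\mathcal G',y)$ satisfies Assumption \ref{ass:pred} when $\delta$ is small.

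Suppose now that an algorithm has ratio $\alpha+c$, and run it on $(\mathcal G',y)$. On a YES instance, the restriction of its cut to $\mathcal G$ has expected value at least
\begin{equation*}
(\alpha+c)\,\frac{1+a}2-O(\sqrt\delta)\geq\frac\theta\pi+C\delta+\frac c2
\end{equation*}
for small $\delta$. This value then exceeds the bound \eqref{eq:no} with probability at least $c/2$. On a NO instance it never does. A constant number of runs decides the unique game, which contradicts Assumption \ref{ass:ugc}.

\section{Applications}
\label{sec:app}

Theorem \ref{th:main} first applies to random predictions whose errors are correlated in an unknown way.

\begin{corollary}
Let $x^\star$ be a maximum cut and $p>p^\star$. Let $y\in\{\pm1\}^n$ have any joint distribution such that $\P(y_i=x_i^\star)\geq p$ for all $i$. Then a polynomial-time algorithm has expected ratio at least $\alpha+c'$, where $c'>0$ depends only on $p$.
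\end{corollary}

\textit{Proof:} Let $p'=(p+p^\star)/2$. The accuracy is at most $1$ and has mean at least $p$, so it is at least $p'$ with probability at least $p-p'$. The algorithm of Theorem \ref{th:main}(i) for $p'$ has ratio $\alpha+c$ on this event, and $\alpha$ otherwise. \hfill$\square$

\smallskip
The independence assumption of \cite{cdglp} can thus be dropped entirely once each label is correct with probability $0.626$.

A second reading concerns warm starts. Suppose that we are given a cut and promised that an optimum lies within a certain degree-weighted Hamming distance of it. By Corollary \ref{cor:bounds}, a distance of $0.374$ allows a ratio larger than $\alpha$. Under Assumption \ref{ass:ugc}, a distance of $0.417$ does not.

Finally, one could hope that confidence scores would rescue a weak predictor. In the graph $\mathcal G$, up to the deleted loops, the number $(1+\hat b)/2$ is the probability that $x^\circ$ equals $1$ at a random vertex with bias $\hat b$. It is a calibrated score for the planted cut, and the reduction can hand it to the algorithm. The instances remain hard when these scores are supplied.

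\section{Concluding remarks}

With independent errors, any advantage over a coin flip helps to approximate Max-Cut. With arbitrary errors, and under the Unique Games Conjecture, the best ratio stays exactly at $\alpha$ on a whole interval of accuracies and rises only beyond $p^\star$. The gain that earlier algorithms draw from very weak predictions is thus due to the randomness of the errors, and cannot be obtained from accuracy alone.

Two quantitative questions remain. Formula \eqref{eq:pstar} is an infinite linear program in $\mu$, for which we have the bounds of Corollary \ref{cor:bounds} but no closed form. Also, the constant $c$ of Theorem \ref{th:main}(i) comes from a compactness argument, so our proof does not say how fast the ratio grows above $p^\star$.

\end{document}
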